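\documentclass{article}
\usepackage{times}
\usepackage{amsmath, amsthm, amssymb}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage{hyperref}
\usepackage{fullpage}

\newcommand{\bg}{\boldsymbol{g}}
\newcommand{\bp}{\boldsymbol{p}}
\newcommand{\bv}{\boldsymbol{v}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\by}{\boldsymbol{y}}
\newcommand{\bz}{\boldsymbol{z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\prox}{\mathrm{prox}}
\newcommand{\Block}{\mathrm{Block}}
\newcommand{\Cool}{\mathrm{Cool}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}

\begin{document}

\title{Random Stepsizes Accelerate Gradient Descent\\ for All H\"older Exponents}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
On convex functions with $\nu$-H\"older gradient, normalized gradient descent converges at the rate $T^{-(1+\nu)/2}$. I show that, for every $\nu>0$, gradient descent achieves a strictly larger exponent by the choice of its stepsizes alone. The improvement is dimension-free, and it can be obtained without knowing $\nu$, the H\"older constant, or the distance to the optimum. For $\nu=0$, no first-order method can improve the exponent.
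\end{abstract}

\section{Introduction}

Building on Levy~\cite{Levy17}, Orabona~\cite{Orabona23} proved that normalizing the gradients gives the rate $T^{-(1+\nu)/2}$ on all H\"older smooth convex functions at once. This matches gradient descent with a tuned constant stepsize, and it is the usual benchmark for methods without momentum. Is it the best that rescaling the gradient can do?

The answer is known at the two ends. For Lipschitz functions ($\nu=0$) it is yes, because $T^{-1/2}$ is optimal among all first-order methods~\cite{NemirovskiY83}. For smooth functions ($\nu=1$) it is no, because the silver stepsizes give $T^{-1.27}$~\cite{AltschulerP25}. However, the silver stepsizes depend on the exact constants in the inequalities for Lipschitz gradients. When $\nu$ is small, the function looks nonsmooth over a huge range of scales, so one may expect long steps to be useless there.

I prove that the answer is no \emph{for every} $\nu>0$. Theorem~\ref{thm:main} gives a random sequence of nonnegative stepsizes, drawn before seeing the function, whose last iterate converges at the rate $T^{-(1+\gamma)(1+\nu)/2}$ with $\gamma=\gamma(\nu)>0$. Hence, stepsizes can accelerate gradient descent on a H\"older class if and only if $\nu>0$. Theorem~\ref{thm:free} combines these stepsizes with normalized gradients in a single parameter-free rule, which uses no function values and beats the benchmark for all $\nu>0$ simultaneously.

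The gain $\gamma$ that I prove is explicit but very small, and I do not determine the best possible one. The main new idea is to place long steps at random times on all time scales, and to pay for all the scales with one telescoping sum of Moreau envelopes.

\section{Definitions and Setup}

\paragraph{H\"older Smoothness}
All norms are Euclidean. Throughout, $f:\R^d\to\R$ is convex, has a minimizer $\bx^\star$ with value $f^\star$, and satisfies
\[
\|\nabla f(\bx)-\nabla f(\by)\|\le L\|\bx-\by\|^\nu \qquad \text{for all } \bx,\by\in\R^d,
\]
for some $L>0$ and $\nu\in(0,1]$. By \cite[Corollary 1]{Orabona23} and $(1+1/\nu)^\nu\le 2$, such a function satisfies
\begin{equation}
\label{eq:selfbound}
\|\nabla f(\bx)\|^{1+\nu}\le 2L\,(f(\bx)-f^\star)^\nu~.
\end{equation}

\paragraph{Setup}
The only update I will use is $\bx_{t+1}=\bx_t-\eta_t\bg_t$, where $\bg_t=\nabla f(\bx_t)$ and $\eta_t\ge0$. A \emph{schedule} is a finite sequence of stepsizes. Write $\tau_t=\eta_1+\dots+\eta_t$, and call the sum of all the stepsizes the \emph{length} of the schedule. When a schedule is run from $\bx$, I denote the final point by $\bx^+$ and set $V=\sum_t\eta_t^2\|\bg_t\|^2$. By convexity, for any $\bz$,
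\begin{equation}
\label{eq:basic}
\|\bx_{t+1}-\bz\|^2\le\|\bx_t-\bz\|^2-2\eta_t(f(\bx_t)-f(\bz))+\eta_t^2\|\bg_t\|^2~.
\end{equation}

\paragraph{Moreau Envelopes}
For $s>0$, let $f_s(\bx)=\min_{\bz}\, f(\bz)+\frac{1}{2s}\|\bx-\bz\|^2$. The minimizer $\bz=\prox_s(\bx)$ satisfies $\bx-\bz=s\nabla f(\bz)$. Define the \emph{gap at scale $s$} as
\[
\Gamma_s(\bx)=f(\bx)-f_s(\bx)~.
\]
It is nondecreasing in $s$, and $0\le\Gamma_s(\bx)\le f(\bx)-f^\star$.

\begin{lemma}
\label{lemma:moreau}
For any $s>0$ and any $\bx$,
\begin{equation}
\label{eq:scales}
\frac{s}{4}\|\nabla f(\prox_s(\bx))\|^2\le\Gamma_s(\bx)-\Gamma_{s/2}(\bx)~.
\end{equation}
Moreover, any schedule run from $\bx$ satisfies
\begin{equation}
\label{eq:gapsum}
\sum_t\eta_t\Gamma_s(\bx_t)\le s\left(f_s(\bx)-f_s(\bx^+)\right)+\frac V2~.
\end{equation}
\end{lemma}
\begin{proof}
Let $\bz=\prox_s(\bx)$ and $\bp=\nabla f(\bz)$, so that $f_s(\bx)=f(\bz)+\frac s2\|\bp\|^2$. Lower bounding $f$ by its tangent at $\bz$ gives
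\[
f_{s/2}(\bx)\ge f(\bz)+\langle\bp,\bx-\bz\rangle-\frac s4\|\bp\|^2=f_s(\bx)+\frac s4\|\bp\|^2,
\]
which is \eqref{eq:scales}. Next, use \eqref{eq:basic} with $\bz=\prox_s(\bx_t)$. Since $f(\bx_t)-f(\bz)\ge\Gamma_s(\bx_t)$, we have
\[
s f_s(\bx_{t+1})\le sf(\bz)+\tfrac12\|\bx_{t+1}-\bz\|^2\le sf_s(\bx_t)-\eta_t\Gamma_s(\bx_t)+\tfrac12\eta_t^2\|\bg_t\|^2~.
\]
Summing over $t$ gives \eqref{eq:gapsum}.
\end{proof}

\paragraph{Gradient Flow}
I will also use the following classical fact~\cite[Theorems 3.1 and 3.2]{Brezis73}. The equation $\by'=-\nabla f(\by)$ with $\by(0)=\bx$ has a unique solution on $[0,\infty)$, and for all $m>0$ and all $\bz$,
\begin{equation}
\label{eq:brezis}
\|\nabla f(\by(m))\|\le\|\nabla f(\bz)\|+\frac{\|\bx-\bz\|}{m}~.
\end{equation}
Envelopes and flows appear only in the analysis.

\section{Warm-up: Where the Usual Rate Comes From}

Let's first derive the usual rate in a form that we can improve. Call a pair of positive numbers $(b,h)$ \emph{admissible} if
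\[
L^2b^{1+\nu}\le h^{1-\nu}~.
\]
Think of $b$ as a safe stepsize for accuracy $h$. Admissibility is the same as $Lb^\nu\le(h/b)^{(1-\nu)/2}$. Since $u^{1-\nu}v^\nu\le u+v$ for $u,v\ge0$, it implies
\begin{equation}
\label{eq:holder}
\|\nabla f(\bx)\|\le\|\nabla f(\bz)\|+\frac{\|\bx-\bz\|}{b}+\sqrt{\frac hb}\qquad\text{for all }\bx,\bz~.
\end{equation}
Take $\bz=\prox_b(\bx)$, square, and use \eqref{eq:scales}. We obtain
\begin{equation}
\label{eq:short}
b\|\nabla f(\bx)\|^2\le 32\,\Gamma_b(\bx)+2h~.
\end{equation}
So, with $\eta_t=b/32$, we have $\eta_t^2\|\bg_t\|^2\le\eta_t(h+\Gamma_b(\bx_t))\le\eta_t(h+f(\bx_t)-f^\star)$. Summing \eqref{eq:basic} with $\bz=\bx^\star$ now gives
\[
\frac{1}{\tau_T}\sum_{t=1}^T\eta_t(f(\bx_t)-f^\star)\le\frac{\|\bx_1-\bx^\star\|^2}{\tau_T}+h~.
\]
Here $\tau_T=Tb/32$, and the best admissible pair gives the rate $T^{-(1+\nu)/2}$.

To do better, we need a similar bound on $V$ for a schedule whose length is superlinear in $T$. A long step is harmless if the gradient is small when we take it. We will see that a \emph{cool-down} of length about $s$ reduces the squared gradient to about $(\Gamma_{2s}-\Gamma_s)/s$, evaluated where the cool-down starts. For a given $s$, this difference can be as large as the entire gap. However, at any one point, its sum over all dyadic scales is also at most $f-f^\star$. So, I will start the cool-downs at random times. This lets us charge the long steps of all the scales to the same iterates, where their costs telescope.

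\section{Acceleration with Random Stepsizes}

Let $q\ge2$ be a power of two, and define
\begin{equation}
\label{eq:constants}
P=64q,\quad N=P^{3q},\quad K=P^{3q+1},\quad R=P^{6q+8},\quad \theta=P^{-4},\quad \gamma=P^{-3q-9}~.
\end{equation}
Unless I say otherwise, $q$ is the smallest power of two with $q\ge1+1/\nu$. Algorithm~\ref{alg:schedule} defines two families of random schedules by mutual recursion. All the copies and all the random draws in it are independent.

\begin{algorithm}[t]
\caption{The Random Schedules $\Block(j,b)$ and $\Cool(j,b)$}
\label{alg:schedule}
\smallskip
$\Block(0,b)$: take $R$ steps of size $b/R$.

\medskip
$\Block(j+1,b)$: let $s=R^jb$. With probability $1/2$, run $R$ copies of $\Block(j,b)$. Otherwise:
\begin{algorithmic}[1]
\STATE{Draw $U$ uniformly from $[0,(R-K)s)$}
\STATE{Run copies of $\Block(j,b)$, stopping just before the first step that would bring the length above $U$}
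\STATE{Run $\Cool(j,b)$}
\STATE{Take one \emph{long step}, whose size brings the length to $(\lfloor U/s\rfloor+K)s$}
\STATE{Run $R-K-\lfloor U/s\rfloor$ copies of $\Block(j,b)$}
\end{algorithmic}

\medskip
$\Cool(j,b)$: let $n=q\log_2(NR^j)$.
\begin{algorithmic}[1]
\FOR{stage $k=0$ {\bfseries to} $n-1$}
\STATE{Set $b_k=2^{\lfloor k/q\rfloor-k}\,b/N$ and $c_k=2^{-\lfloor k/q\rfloor}NR^{\min(j,k)}$}
\STATE{Run $c_k$ copies of $\Block(\max(j-k,0),b_k)$}
\ENDFOR
\end{algorithmic}
\end{algorithm}

Let's check that the recursion is well defined. Each $c_k$ is a positive integer. Suppose that $\Block(i,\cdot)$ has length $R^i$ times its second argument for all $i\le j$, and let $s=R^jb$. Then stage $k$ of $\Cool(j,b)$ has length $2^{-k}s$, so the cool-down has a deterministic length smaller than $2s$. Hence, the long step has size in $[(K-3)s,Ks]$, and $\Block(j+1,b)$ has length exactly $R^{j+1}b$. Each of these schedules takes finitely many values, so all the expectations below are finite.

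\begin{theorem}
\label{thm:main}
Let $\nu\in(0,1]$, $L,D>0$, and $T\ge1$, and let $R$ and $\gamma>0$ be as in \eqref{eq:constants}. There is a distribution over $(\eta_1,\dots,\eta_T)\in[0,\infty)^T$, depending only on $(\nu,L,D,T)$, with the following property. For any dimension, any $f$ as above, and any $\bx_1$ with $\|\bx_1-\bx^\star\|\le D$, gradient descent satisfies
\[
\E[f(\bx_{T+1})]-f^\star\le 12R^4\,L\left(\frac{D}{\sqrt{T^{1+\gamma}}}\right)^{1+\nu}~.
\]
\end{theorem}

In other words, up to a factor depending only on $\nu$, these $T$ steps give the guarantee of $T^{1+\gamma}$ steps of normalized gradient descent.

The proof needs three lemmas. The first one shows that the number of steps is sublinear in the length.

\begin{lemma}
\label{lemma:cost}
The expected number of steps is at most $R^{1+j(1-\gamma)}$ for $\Block(j,b)$, and at most $\frac{K}{16}R^{1+j(1-\gamma)}$ for $\Cool(j,b)$.
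\end{lemma}
\begin{proof}
Let $\rho=1-\frac{K}{4R}=1-\frac14P^{-3q-7}$. Then $\rho^q\ge3/4$. Also, $\rho\le R^{-\gamma}$, because $4(6q+8)\ln P\le P^2$. We show by induction that $\Block(j,b)$ takes at most $R^{j+1}\rho^j$ steps in expectation. This is true for $j=0$. If it holds up to $j$, then the expected number of steps of $\Cool(j,b)$ is at most
\[
NR^{j+1}\sum_{k\ge0}2^{-\lfloor k/q\rfloor}\rho^{j-k}
\le NR^{j+1}\rho^j\, q\sum_{l\ge0}2^{-l}\left(\frac43\right)^{l+1}
=4qNR^{j+1}\rho^j=\frac{K}{16}R^{j+1}\rho^j~.
\]
The second branch of $\Block(j+1,b)$ contains at most $R-K+1$ full or partial copies of $\Block(j,b)$, one cool-down, and one more step. Since $R^{j+1}\rho^j\ge1$, it costs at most $(R-K+2+K/16)R^{j+1}\rho^j\le(R-K/2)R^{j+1}\rho^j$. Averaging with the first branch gives $R^{j+2}\rho^{j+1}$.
\end{proof}

Next, let's give a name to the property of the short steps that we used in the warm-up.

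\begin{definition}
A random schedule is \emph{$(h,\sigma)$-tame} if, for every starting point and every $\tau\ge0$,
\[
\E\sum_{t:\,\tau_t\le\tau}\left(\eta_t^2\|\bg_t\|^2-\eta_th-\theta\eta_t\Gamma_\sigma(\bx_t)\right)\le0~.
\]
\end{definition}

Tameness is preserved when $h$ or $\sigma$ increases. By conditioning, it is also preserved when we concatenate independent tame schedules, and when we keep only the steps with $\tau_t\le U$ for an independent $U$.

The second lemma says that a tame schedule stays close to the gradient flow.

\begin{lemma}
\label{lemma:flow}
Consider an $(h,\sigma)$-tame schedule with deterministic length $m\ge\sigma$ and stepsizes at most $\sigma$. Run it from $\bx$, and let $\by$ be the gradient flow from $\bx$. Then, for any $\bz$,
\[
\E\|\bx^+-\by(m)\|^2\le\frac{3}{P^2}\left(\|\bx-\bz\|^2+4\sigma m\|\nabla f(\bz)\|^2\right)+2P^2mh~.
\]
\end{lemma}
\begin{proof}
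Write $e=\|\bx-\bz\|$, $G=\|\nabla f(\bz)\|$, and $W=e^2+4\sigma mG^2$.

We start by bounding $V$. By \eqref{eq:basic} and $f(\bz)-f(\bx_t)\le G\|\bx_t-\bz\|$, the largest distance $A$ between $\bz$ and an iterate, including $\bx^+$, satisfies $A^2\le e^2+V+2mGA$. So, $\|\bx^+-\bz\|\le e+\sqrt V+2mG$. We have $f_\sigma(\bx)\le f(\bz)+\frac{e^2}{2\sigma}$, and the tangent at $\bz$ gives $f_\sigma(\bx^+)\ge f(\bz)-G\|\bx^+-\bz\|-\frac\sigma2G^2$. Hence, using $\sigma\le m$,
\[
\sigma\left(f_\sigma(\bx)-f_\sigma(\bx^+)\right)\le\frac{e^2}{2}+\sigma G\left(e+\sqrt V+2mG\right)+\frac{\sigma^2G^2}{2}\le W+\frac V2~.
\]
Tameness and \eqref{eq:gapsum} give $\E V\le mh+\theta(W+\E V)$, and therefore
\begin{equation}
\label{eq:V}
\E V\le2mh+2\theta W~.
\end{equation}

Now consider the flow, and let $\bp(\tau)=\nabla f(\by(\tau))$. We have $\frac{d}{d\tau}f(\by)=-\|\bp\|^2$ and $\frac{d}{d\tau}\frac12\|\by-\bz\|^2\le f(\bz)-f(\by)\le G\|\by-\bz\|$. In particular, $\|\by(m)-\bz\|\le e+mG$. It follows that
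\begin{align}
\int_0^m\min(\tau,\sigma)\|\bp(\tau)\|^2d\tau
&=\int_0^\sigma\left(f(\by(\tau))-f(\by(m))\right)d\tau \notag\\
&\le\frac{e^2}{2}+\sigma\left(f(\bz)-f(\by(m))\right)
\le\frac{e^2}{2}+\sigma G(e+mG)\le W~.\label{eq:I}
\end{align}

Finally, we compare the two trajectories. For $\tau\in[\tau_{t-1},\tau_t]$, set $u=\tau-\tau_{t-1}\le\min(\tau,\sigma)$ and $\tilde\bx(\tau)=\bx_t-u\bg_t$. By the monotonicity of $\nabla f$,
\[
\frac{d}{d\tau}\|\tilde\bx-\by\|^2
=-2\langle\bg_t-\bp,\bx_t-\by\rangle+2u\langle\bg_t-\bp,\bg_t\rangle
\le u\left((2+P^2)\|\bg_t\|^2+\frac{\|\bp\|^2}{P^2}\right)~.
\]
Integrating and using \eqref{eq:I}, we get $\|\bx^+-\by(m)\|^2\le P^2V+W/P^2$. Take expectations and use \eqref{eq:V} with $\theta=P^{-4}$.
\end{proof}

The third lemma is the core of the proof. Note that none of its constants depends on $j$.

\begin{lemma}
\label{lemma:core}
Let $(b,h)$ be admissible, $j\ge0$, and $s=R^jb$.
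\begin{enumerate}
\item[(i)] $\Block(j,b)$ is $(h,s)$-tame.
\item[(ii)] $\Cool(j,b)$ is $(h,s)$-tame. When it is run from $\bx$, for any $\bz$ we have
\[
\sqrt{\E\|\nabla f(\bx^+)\|^2}\le2\|\nabla f(\bz)\|+\frac{2\|\bx-\bz\|}{s}+\frac12\sqrt{\frac{h}{Ks}}~.
\]
\end{enumerate}
\end{lemma}
\begin{proof}
We use induction on $j$, for all admissible pairs at once. For $j=0$, claim (i) follows from \eqref{eq:short}, since $32/R\le\theta$.

\emph{Claim (i) up to level $j$ implies claim (ii) at level $j$.} For $0\le k\le n$, define $b_k$ as in the algorithm, and set
\[
m_k=2^{-k}s,\qquad\lambda_k=P^{-3q-6}\,2^{-k(1+1/q)},\qquad h_k=\lambda_kh~.
\]
Since $q\ge1+1/\nu$, we have $\frac{1-\nu}{1+\nu}\le1-\frac2q$. So,
\[
\lambda_k^{\frac{1-\nu}{1+\nu}}\ge\lambda_k^{1-2/q}\ge\frac{2^{-k(1-1/q)}}{N}\ge\frac{b_k}{b},
\]
which shows that $(b_k,h_k)$ is admissible. Stage $k$ has length $m_k$ and consists of blocks of length $m_k/c_k$. By (i), it is $(h_k,m_k/c_k)$-tame. In particular, the entire cool-down is $(h,s)$-tame.

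Let $\bx^{(k)}$ be the point at the start of stage $k$, with $\bx^{(n)}=\bx^+$. Set $\bz^{(0)}=\bz$, and let $\bz^{(k+1)}$ be the point reached at time $m_k$ by the gradient flow from $\bx^{(k)}$. Define
\[
G_k=\sqrt{\E\|\nabla f(\bz^{(k)})\|^2},\qquad
\delta_k=\frac{\sqrt{\E\|\bx^{(k)}-\bz^{(k)}\|^2}}{m_k},\qquad
\xi_k=\sqrt{\frac{h_k}{m_k}}~.
\]
Apply \eqref{eq:brezis} and Lemma~\ref{lemma:flow} conditionally on the earlier stages, with reference point $\bz^{(k)}$. Using Minkowski's inequality and $m_{k+1}=m_k/2$, we obtain
\begin{equation}
\label{eq:recursion}
G_{k+1}\le G_k+\delta_k,\qquad
\delta_{k+1}\le\frac4P\delta_k+\frac{7}{P\sqrt{c_k}}G_k+3P\xi_k~.
\end{equation}
We have $c_k\ge4^k$ for $k\le j$, and $c_k=2^{n/q-\lfloor k/q\rfloor}$ for $j<k<n$. So, $\sum_{k<n}c_k^{-1/2}\le2+\frac{q}{\sqrt2-1}\le4q$. Moreover,
\[
\Xi:=\sum_{k=0}^n\xi_k\le\frac{1}{1-2^{-1/(2q)}}\sqrt{\frac{h}{P^5Ks}}\le4q\sqrt{\frac{h}{P^5Ks}}~.
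\]
Let $S=\sum_{k=0}^n\delta_k$, so that $G_k\le G_0+S$ for all $k$. Sum the second inequality in \eqref{eq:recursion}, and use $\frac{4+28q}{P}\le\frac12$. This gives $S\le\delta_0+\frac12(G_0+S)+3P\Xi$, that is, $S\le2\delta_0+G_0+6P\Xi$.

The choice of $n$ makes $b_n=m_n$. So, \eqref{eq:holder} for the pair $(b_n,h_n)$ yields
\[
\sqrt{\E\|\nabla f(\bx^+)\|^2}\le G_n+\delta_n+\xi_n\le G_0+S+\Xi\le2G_0+2\delta_0+7P\Xi~.
\]
Since $7P\Xi\le\frac12\sqrt{h/(Ks)}$, claim (ii) follows.

\emph{Claims (i) and (ii) at level $j$ imply claim (i) at level $j+1$.} Fix the starting point and $\tau$. Define
\[
\Delta=\Gamma_{2s}-\Gamma_s\ge0,\qquad
Z=\sum_{t:\,\tau_t\le\tau}\left(\eta_t^2\|\bg_t\|^2-\eta_th-\theta\eta_t\Gamma_{2s}(\bx_t)\right)~.
\]
Since $2s\le Rs$, it is enough to show that $\E Z\le0$. Let $\E_1$ and $\E_2$ be the expectations conditional on the first and second branch of $\Block(j+1,b)$.

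The first branch is $(h,s)$-tame. Hence, using $\Gamma_{2s}$ in place of $\Gamma_s$ leaves some slack:
\begin{equation}
\label{eq:slack}
\E_1Z\le-\theta H,\qquad\text{where}\quad H=\E_1\sum_{t:\,\tau_t\le\tau}\eta_t\Delta(\bx_t)~.
\end{equation}

In the second branch, condition on $U$. Lines 2, 3, and 5 are $(h,s)$-tame schedules. Conditionally on what precedes them, each one contributes at most zero to $Z$ in expectation. Only the long step remains. Let $\bx_U$ be the point where line 2 stops. The size $\eta\le Ks$ of the long step is already determined at that moment, because the cool-down has deterministic length. Let $\bg$ be the gradient used in the long step. Apply (ii) with $\bz=\prox_{2s}(\bx_U)$, for which $\|\bx_U-\bz\|=2s\|\nabla f(\bz)\|$. Taking the expectation over the cool-down only, and using \eqref{eq:scales}, we get
\[
\E\left[\eta^2\|\bg\|^2-\eta h\right]
\le\eta^2\left(72\|\nabla f(\bz)\|^2+\frac{h}{2Ks}\right)-\eta h
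\le144K^2s\,\Delta(\bx_U)~.
\]
Whether the long step appears in $Z$ depends only on $U$, and it can appear only if $U\le\tau-s$.

Now we use the randomness of $U$. The point $\bx_U$ can be generated by running the \emph{first} branch and selecting the iterate $\bx_t$ with $\tau_{t-1}\le U<\tau_t$. Given that run, each $t$ is selected with probability at most $\frac{\eta_t}{(R-K)s}$. Also, all its stepsizes are at most $s$, so $U\le\tau-s$ implies $\tau_t\le\tau$. Therefore,
\[
\E_2Z\le144K^2s\;\E_2\left[\mathbf 1\{U\le\tau-s\}\,\Delta(\bx_U)\right]\le\frac{144K^2}{R-K}H\le\theta H,
\]
where the last inequality uses $R=P^6K^2$. Averaging with \eqref{eq:slack} gives $\E Z\le0$.
\end{proof}

The theorem now follows by running a single cool-down.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
If $T<R^2$, zero stepsizes suffice, because $f(\bx_1)-f^\star\le LD^{1+\nu}$. Otherwise, let $j\ge0$ be the largest integer with $R^{2+j(1-\gamma)}\le T$. Then $R^{j(1-\gamma)}\ge T/R^3$, and so $R^j\ge T^{1+\gamma}/R^4$. Set
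\[
h=LD^{1+\nu}R^{-j(1+\nu)/2},\qquad s=\frac{D^2}{h},\qquad b=\frac{s}{R^j}~.
\]
The pair $(b,h)$ is admissible. Run $\Cool(j,b)$ from $\bx_1$. Lemma~\ref{lemma:core} with $\bz=\bx^\star$ gives $\E\|\nabla f(\bx^+)\|^2\le9h^2/D^2$. Tameness, \eqref{eq:basic}, and $\Gamma_s\le f-f^\star$ give $\E\|\bx^+-\bx^\star\|^2\le D^2+2sh=3D^2$. By convexity and the Cauchy--Schwarz inequality, $\E f(\bx^+)-f^\star\le6h$.

By Lemma~\ref{lemma:cost} and Markov's inequality, the schedule has at most $T$ steps with probability at least $1/2$. Condition on this event, which does not involve $f$, and append zero stepsizes to reach $T$ steps. The suboptimality is nonnegative, so conditioning at most doubles its expectation. The resulting bound $12h$ implies the stated one.
\end{proof}

\paragraph{Parameter-free version}
The schedule above needs $\nu$, $L$, and $D$. Since the gain is polynomial in $T$, we can afford polylogarithmically many guesses. The difficulty is that gradient descent cannot jump back to $\bx_1$ after a wrong guess. Algorithm~\ref{alg:free} limits the damage of each guess, and repairs it with normalized steps before trying the next one. As in DoG~\cite{IvgiHC23}, it estimates the distance to the optimum by
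\[
r_t=\max\Big(d_0,\ \max_{i\le t}\|\bx_i-\bx_1\|\Big),
\]
where $d_0>0$ can be a very crude underestimate. If the algorithm meets a zero gradient, it returns that point.

\begin{algorithm}[t]
\caption{Parameter-Free Gradient Descent with Random Stepsizes}
\label{alg:free}
\begin{algorithmic}[1]
\REQUIRE{Starting point $\bx_1$, number of steps $T$, $d_0>0$}
\STATE{Set $\ell=\lceil\log_2T\rceil$, $Q=\ell^6$, $n=\lfloor T/(2Q)\rfloor$}
\FOR{each of $Q$ rounds}
\STATE{Let $r$ and $\bg$ be the current values of $r_t$ and $\bg_t$, and set $a=r/(8\sqrt Q)$}
\STATE{Draw $k\in\{1,\dots,n\}$, $q\in\{2,4,\dots,2^\ell\}$, $i\in\{1,\dots,3\ell\}$ uniformly and independently}
\STATE{Take $k$ normalized steps, with $\eta_t=\frac{a}{\sqrt n\,\|\bg_t\|}$}
\STATE{Compute $R,\gamma$ from $q$ by \eqref{eq:constants}, and set $b=2^{-i}r/\|\bg\|$, $j=\lfloor\log_R\sqrt n\rfloor$, $B=\lfloor n/(8R^{1+j(1-\gamma)})\rfloor$}
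\STATE{Run $B$ copies of $\Block(j,b)$. Interrupt this run before any step that would bring its number of steps above $n$, or its sum of $\eta_t^2\|\bg_t\|^2$ above $a^2$}
\ENDFOR
\RETURN{$\bar\bx=\frac{1}{\tau_t}\sum_{u=1}^t\eta_u\bx_u$, for the step $t$ that minimizes $r_{t+1}/\tau_t$}
\end{algorithmic}
\end{algorithm}

\begin{theorem}
\label{thm:free}
For every $\nu\in(0,1]$ there are constants $C_\nu$ and $T_\nu$ such that the following holds, with $\gamma$ as in Theorem~\ref{thm:main}. If $T\ge T_\nu$ and $d_0\ge\|\bx_1-\bx^\star\|\,T^{-\log_2T}$, then Algorithm~\ref{alg:free} takes at most $T$ steps and, with probability at least $1-1/T$,
\[
f(\bar\bx)-f^\star\le C_\nu\,L\left(\frac{\|\bx_1-\bx^\star\|+d_0}{\sqrt{T^{1+\gamma/3}}}\right)^{1+\nu}~.
\]
\end{theorem}
\begin{proof}
Let $D=\|\bx_1-\bx^\star\|$. Throughout, $T$ is large enough in terms of $\nu$ alone. The number of steps is at most $2Qn\le T$.

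\emph{A bound that always holds.} Each round adds at most $2a^2$ to $\sum_u\eta_u^2\|\bg_u\|^2$, so this sum is at most $r_t^2/32$ after step $t$. By \eqref{eq:basic}, $\|\bx_{t+1}-\bx_1\|\le2D+r_t/5$, and so $r_t\le3D+d_0$ by induction. Sum \eqref{eq:basic} again, and use $D^2-\|\bx_{t+1}-\bx^\star\|^2\le2Dr_{t+1}$ and Jensen's inequality. We obtain
\begin{equation}
\label{eq:certificate}
f(\bar\bx)-f^\star\le2(D+d_0)\min_t\frac{r_{t+1}}{\tau_t}~.
\end{equation}

\emph{Good rounds.} From now on, $R,\gamma,j,B$ refer to the value of $q$ used in Theorem~\ref{thm:main}. Let $X=BR^j$. For large $T$, we have $n\le n^{1+\gamma/2}/(16R^2)\le X\le T^2$. For a given round, define
\[
b^\star=\frac{1}{21L}\left(\frac{a^2}{64X}\right)^{\frac{1-\nu}{2}}~.
\]
Call the round \emph{good} if it at least doubles $r_t$, or if its stepsizes sum to at least $Xb^\star/2$. We can ignore rounds that find a zero gradient, since then there is nothing to prove. I claim that, given the past, a round is good with probability at least $1/(6\ell^2)$. Let $\mathcal B$ be the closed ball of radius $3r$ around the starting point of the round. Leaving $\mathcal B$ doubles $r_t$. There are three cases.

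First, suppose that $\|\bg\|\ge10Lr^\nu$. Then $\|\nabla f-\bg\|\le0.3\|\bg\|$ on $\mathcal B$, so each normalized step from a point of $\mathcal B$ advances by at least $a/(2\sqrt n)$ in the direction of $-\bg$. With probability at least $1/2$ we have $k\ge n/2$. In this event the iterates leave $\mathcal B$, because $a\sqrt n/4>3r$.

Second, suppose that $b^\star\le2^{-3\ell}r/\|\bg\|$. Then the first stepsize alone is at least $T^3b^\star/(8\sqrt T)\ge Xb^\star$.

In the remaining case, $2^{-3\ell}r/\|\bg\|<b^\star\le r^{1-\nu}/(21L)\le r/(2\|\bg\|)$. So, with probability $1/(3\ell^2)$, the round draws the right $q$ and a value $b\in(b^\star/2,b^\star]$. Condition on this. Since $\bx^\star$ may be far away, consider
\[
\tilde f(\bx)=f(\bx)+\frac{10L}{1+\nu}\,\mathrm{dist}(\bx,\mathcal B)^{1+\nu}~.
\]
This function is convex and has the same gradients as $f$ on $\mathcal B$. Its gradient has H\"older constant at most $21L$. Indeed, the displacement $\bv$ of $\bx$ from its projection on $\mathcal B$ is 1-Lipschitz in $\bx$, and $\bv\mapsto\|\bv\|^{\nu-1}\bv$ is $\nu$-H\"older with constant $2^{1-\nu}$~\cite{RodomanovN20}. Along any ray from the center of $\mathcal B$, the slope of $f$ is at least $-\|\bg\|>-10Lr^\nu$. Hence, $\tilde f$ has a minimizer within distance $4r$ of the center.

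Run the round on $\tilde f$ with the same random draws, letting normalized steps stay in place at a zero gradient. If line 7 is not interrupted in this run, then the true round either leaves $\mathcal B$ or also completes line 7, whose length is $Xb$. In both cases it is good.

Let $\epsilon$ be the suboptimality for $\tilde f$ after line 5, and let $\tilde\bg$ be the gradient there. Summing \eqref{eq:basic} over $n+1$ normalized steps and averaging over $k$ gives
\[
\E\frac{\epsilon}{\|\tilde\bg\|}\le\frac{16r^2+2a^2}{2a\sqrt n}\le68r\sqrt{\frac Qn},
\]
with the convention $0/0=0$. By Markov's inequality and \eqref{eq:selfbound}, with probability at least $3/4$ we have $\epsilon\le42L(272r\sqrt{Q/n})^{1+\nu}$. Let $\sigma=R^jb\le\sqrt n\,b^\star$. In this event, using $X\ge n$, we get $\sigma\epsilon=O(Qr^2/\sqrt n)\le a^2/32$.

Set $h=a^2/(64Xb)$. Since $b\le b^\star$, the pair $(b,h)$ is admissible for $\tilde f$. By Lemma~\ref{lemma:core} and \eqref{eq:gapsum}, the $B$ blocks run without interruption satisfy
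\[
\E V\le Xbh+\theta\left(\sigma\epsilon+\frac{\E V}{2}\right),\qquad\text{and so}\qquad \E V\le\frac{a^2}{16}~.
\]
By Lemma~\ref{lemma:cost}, they take at most $n/8$ steps in expectation. So, line 7 is completed with probability at least $\frac34(1-\frac1{16}-\frac18)\ge\frac12$. This proves the claim.

\emph{Conclusion.} Form $\lfloor\ell^3/6\rfloor$ disjoint groups of $6\ell^3$ consecutive rounds. With probability at least $1-\ell^3e^{-\ell}\ge1-1/T$, each group contains a good round. At most $\log_2(1+3D/d_0)\le\ell^2+2$ rounds double $r_t$, so some good round does not. At its last step,
\[
\frac{r_{t+1}}{\tau_t}\le\frac{4r}{Xb^\star}=84L\,r^\nu(4096\,Q)^{\frac{1-\nu}{2}}X^{-\frac{1+\nu}{2}}~.
\]
Substitute this in \eqref{eq:certificate}, and use $r\le3D+d_0$ and $X\ge n^{1+\gamma/2}/(16R^2)$. Replacing $\gamma/2$ with $\gamma/3$ absorbs the powers of $\log T$.
\end{proof}

\begin{remark}
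Algorithm~\ref{alg:free} also covers $\nu=0$. If the subgradients are bounded by $G$, a round with $k\ge n/2$ has length at least $a\sqrt n/(2G)$. The same counting of doublings and \eqref{eq:certificate} give the error $O(G(D+d_0)\log^6T/\sqrt T)$, which is the optimal rate up to the logarithmic factor.
\end{remark}

\section{Related Work}

The adaptivity of normalized gradients to smoothness is due to Levy~\cite{Levy17}. Orabona~\cite{Orabona23} extended it to H\"older smoothness and to arbitrary online learners, including parameter-free ones. My analysis of line 5 of Algorithm~\ref{alg:free} is their argument. Takezawa and Gorbunov~\cite{TakezawaG26} study the last iterate of normalized gradient descent in the same setting. With momentum, the optimal rate is $T^{-(1+3\nu)/2}$, and Nesterov~\cite{Nesterov15} attains it universally. That rate is much faster than the ones here, which concern what the stepsize alone can achieve.

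For $\nu=1$, Grimmer~\cite{Grimmer24} showed that long steps improve the constant of gradient descent. Grimmer, Shu, and Wang~\cite{GrimmerSW23} and Altschuler and Parrilo~\cite{AltschulerP25} improved the exponent. The silver exponent $\log_2(1+\sqrt2)$ of the latter is now known to be optimal among deterministic schedules fixed in advance~\cite{MaC26,YeL26,JeongH26}. Recursively joining shorter schedules with long steps is an idea from this line of work. Altschuler and Parrilo~\cite{AltschulerP24} proved that random stepsizes fully accelerate gradient descent on separable smooth strongly convex functions. The closest work is by Divilkovskiy~\cite{Divilkovskiy26}, who obtains the exponent $51/40$ on all smooth convex functions with random or adaptive recursive schedules. That paper also uses conditioning to enforce the number of steps. Unknown smoothness constants are considered in~\cite{Unknown27}. All these results assume a Lipschitz gradient, and for $\nu=1$ the known exponents are far better than mine. I am not aware of a published improvement of the exponent $(1+\nu)/2$ by stepsizes alone for any $\nu<1$.

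Several tools in the proofs are borrowed. Inequality \eqref{eq:gapsum} is the Moreau envelope argument of Davis and Drusvyatskiy~\cite{DavisD19}. Comparing discrete steps with the flow through monotonicity is classical, see the survey~\cite{PeypouquetS10}. Ending with geometrically shrinking stages was used by Jain, Nagaraj, and Netrapalli~\cite{JainNN19} to control the last iterate of the subgradient method. The distance estimate $r_t$ and the selection of the best prefix average follow Ivgi, Hinder, and Carmon~\cite{IvgiHC23}. What I believe to be new is the argument in Lemma~\ref{lemma:core} that charges randomly timed long steps to differences of envelopes, so that no constant is lost along the recursion.

\section{Conclusion and Open Problems}

Any amount of H\"older continuity of the gradient is enough for random stepsizes to beat the rate of normalized gradient descent by a power of $T$. This remains true when the parameters of the function are unknown.

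The main question left open is the size of the gain. My proof gives $\gamma=\nu^{O(1/\nu)}$ as $\nu\to0$, while the optimal first-order rate only implies $\gamma\le2\nu/(1+\nu)$. The loss comes from the cool-down, whose cost shrinks so slowly for small $\nu$ that only extremely long steps can pay for it. It would be interesting to know whether a gain polynomial in $\nu$ is possible. Another question is whether the result extends to non-Euclidean norms: the reduction in~\cite{Orabona23} works in any norm, while Lemma~\ref{lemma:flow} relies on the inner product.

\end{document}
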